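# Dropout Noise and Gradient Clipping Turn Ridge Regression into the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Kakade and Ma observed that averaging the gradient over $k$ dropout masks hurts test performance, although the expected objective does not depend on $k$. We prove that this implicit effect of dropout can decide whether a model learns at all. We study SGD with gradient clipping, the optimizer of their LSTM experiments. With one mask and a small dropout probability, a plain linear model learns noisy $s$-sparse targets in dimension $d$ from $n=O(s\log d)$ examples, and attains the minimax rate when $d\ge n^2$. Training on the expected objective needs $\Omega(d)$ examples under every choice of hyperparameters. Between these extremes, we give matching upper and lower bounds that are linear in $k$. We also identify the implicit effect for smooth networks of any depth, in the limit of small step size and dropout probability. For the squared loss, it replaces each square in the explicit regularizer by a Huber function whose knee is proportional to $k$.

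## 1 Introduction

Dropout trains a network through randomly thinned copies of itself (Srivastava et al., 2014). Most of its theory averages over the thinning and studies the resulting penalty. For linear regression on standardized inputs, this penalty is a multiple of $\|w\|^2$. Dropout is therefore often described as a form of ridge regression (Wager et al., 2013).

Wei, Kakade and Ma (2020) showed experimentally that the penalty explains only part of what dropout does. Their algorithm $\mathrm{Dropout}_k$ averages the gradient over $k$ masks. Its expected objective is the same for all $k$, yet their language models became markedly worse as $k$ grew. They called the penalty the *explicit* effect of dropout and the remainder its *implicit* effect. They left open which solutions the implicit effect selects and why these should generalize.

A convincing answer should show that the mask noise reduces the number of examples needed to learn. It should also show that the same gain cannot be obtained from the expected objective with a smaller batch, a larger step or earlier stopping.

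Our answer comes from a detail of the optimizer. The LSTM experiments of Wei et al. clip the gradient, and clipping does not commute with averaging over masks. Dropping an important unit produces a large gradient, which is clipped. Dropping an unimportant unit produces a small gradient, which is not. A unit with a large contribution is thus charged linearly, where the explicit regularizer charges it quadratically. Averaging masks dilutes the large gradients until they escape clipping.

We use this mechanism to:

- prove an exponential separation in sample complexity between dropout and its expected objective;
- determine the implicit regularizer and its dependence on $k$.

Our results are as follows.

1. On a linear model with squared loss, $\mathrm{Dropout}_1$ estimates an $s$-sparse target with squared error $O(\sigma^2 s\log d/n+\sigma^2 n/d)$, where $\sigma^2$ is the variance of the label noise (Theorem 3.1). Without the mask noise, or without the clipping, it is essentially no better than the zero predictor until $n$ is of order $d$ (Proposition 3.1).

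2. With all other hyperparameters fixed, there is a problem on which $\mathrm{Dropout}_k$ has sample complexity $\Theta(k)$ for every $\log d\le k\le d$ (Section 3.1).

3. The analytic regularizer of Wei et al. with Gaussian update noise cannot reproduce this behavior on any network with a fully connected input layer. Neither can Gaussian dropout (Section 3.2).

4. For arbitrary smooth networks, we derive the differential equation that $\mathrm{Dropout}_k$ follows after fitting the data (Section 4). For linear models, it converges to a preconditioned Lasso estimate plus a minimum-norm fit of the residuals.

The statistical upper bounds concern linear models, and the exponential gap needs a small dropout probability. We prove that the latter is necessary in our setting. With dropout probability $q$ and a tuned clipping threshold, the gain in sample size is of order $1/q$ until the sample size reaches $\log d$.

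## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $e_j$ for a coordinate vector. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. For $\tau\in(0,\infty]$, let
$$\mathrm{clip}_\tau(g)=\frac{g}{\max\{1,\|g\|/\tau\}}.$$
The Huber function with knee $\kappa$ is
$$H_\kappa(z)=\min_{\alpha\in\mathbb R}\Big\{\kappa|\alpha|+\tfrac12(z-\alpha)^2\Big\}=\begin{cases}z^2/2,&|z|\le\kappa,\\ \kappa|z|-\kappa^2/2,&|z|>\kappa.\end{cases}\tag{2.1}$$
Its derivative $\psi_\kappa$ truncates $z$ to $[-\kappa,\kappa]$.

**Dropout.** A mask $m$ has one independent entry for each droppable unit. The entry is $0$ with probability $q\in(0,1/2]$ and $1$ otherwise. Let $\ell_i(W,m)$ be the loss of the masked network on training example $i\in[n]$.

> **Algorithm 1** (one step of $\mathrm{Dropout}_k$ with clipped SGD).
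> 1. Draw $b$ examples uniformly, with or without replacement, and $k$ independent masks for each.
> 2. List the $K=bk$ example–mask pairs as $(i_a,m_a)$, and set $g=\frac1K\sum_{a=1}^K\nabla_W\ell_{i_a}(W,m_a)$.
> 3. Update $W\leftarrow W-\gamma\,\mathrm{clip}_\tau(g)$.

Draws at different steps are independent. $\mathrm{Dropout}_1$ is standard dropout. $\mathrm{Dropout}_\infty$ replaces the average over masks by an expectation, so it retains only the explicit effect.

**Linear models.** For $x_i\in\{\pm1\}^d$ with $d\ge2$, take $\ell_i(w,m)=\frac12(\langle w,m\odot x_i\rangle-y_i)^2$. The expected loss is a ridge objective:
$$\mathbb E_m\ell_i(w,m)=\tfrac12\big((1-q)\langle w,x_i\rangle-y_i\big)^2+\tfrac{q(1-q)}2\|w\|^2.\tag{2.2}$$
We start at $w_0=0$ and output the averaged iterate with the usual test-time scaling:
$$\bar w=\frac1T\sum_{t<T}w_t,\qquad \hat w=(1-q)\bar w.$$
Scaling the masks during training instead, as Wei et al. do, only rescales $\gamma$ and $\tau$.

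Let $X\in\{\pm1\}^{n\times d}$ be the data matrix, $\mathbf y$ the label vector, $X^+$ the pseudoinverse, and $\Pi=X^+X$. Define
$$\mathrm{err}(w)=\mathbb E|\langle w,x\rangle-y|,\qquad \kappa=\frac{K\tau}{\sqrt d},\qquad \kappa'=\frac{K\tau}{\sqrt{d-1}}.$$

## 3 Separating Implicit from Explicit Regularization

We begin with sparse regression. The input $x$ is uniform on $\{\pm1\}^d$ and $y=\langle v,x\rangle+\varepsilon$. Here $v$ has at most $s\ge1$ nonzero entries, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$.

**Theorem 3.1.** *There is a universal constant $C$ such that the following holds whenever $Cs\log d\le n\le d/C$. Fix $\delta\in(0,1)$, a positive $\lambda\ge8\sigma\sqrt{\log d/n}$, and $\Theta\ge n+\|v\|_1/\lambda$. Run $\mathrm{Dropout}_1$ with*
$$b=1,\qquad \tau=\frac{\lambda n\sqrt{d-1}}{d},\qquad q=\gamma=\frac{\delta}{\Theta d},\qquad T\ge\frac{\Theta}{q^3}.$$
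*With probability at least $1-\delta-C/d$,*
$$\|\hat w-v\|^2\lesssim s\lambda^2+\frac{\sigma^2n}{d}.$$

The proof is in Appendix A. Without label noise, $\lambda$ can be arbitrarily small, so $O(s\log d)$ examples give any desired accuracy. With noise, the smallest allowed $\lambda$ gives
$$\|\hat w-v\|^2\lesssim\sigma^2\Big(\frac{s\log d}n+\frac nd\Big).$$
For $d\ge n^2$, this is the minimax rate $\sigma^2s\log(d/s)/n$ (Raskutti et al., 2011). Every predictor that interpolates the data pays the second term (Muthukumar et al., 2020).

The next proposition shows that both the mask noise and the clipping are needed. It is proved in Appendix D.

**Proposition 3.1.** *In the same regression problem,*
$$\mathbb E\|\hat w-v\|^2\ge(1-n/d)\|v\|^2$$
*in each of the following cases:*

1. *$k=\infty$, with any dropout probability, batch size, clipping threshold, step sizes and stopping rule;*
2. *$\tau=\infty$, with any $k,q,b,T$ and any deterministic step sizes.*

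### 3.1 The Price of Averaging Masks

We now let $k$ vary. The upper bound holds for every input distribution and every batch size.

**Theorem 3.2.** *Let $x$ have any distribution on $\{\pm1\}^d$, and let $y=\langle v,x\rangle$ with $\|v\|_1\le B$. Suppose that $\tau<\infty$, $\gamma\le1/d$, $q\le\kappa/(8K^2B)$ and $T\ge B/(\gamma q\kappa)$. Then $\mathrm{Dropout}_k$ satisfies*
$$\mathbb E\,\mathrm{err}(\hat w)\lesssim B\sqrt{\frac{\log d}n}+\sqrt{\frac{B\kappa d}n}+\frac\kappa K.$$

In particular, $x$ may be a frozen hidden layer of sign units. Dropout on that layer then has the guarantee of an $\ell_1$-constrained output layer when $\kappa$ is small, whereas $\mathrm{Dropout}_\infty$ remains a kernel method.

For lower bounds we use the *Hadamard problem*. Here $d$ is a power of two, $h_1,\dots,h_d$ are the rows of a Hadamard matrix, $x$ is uniform on $\{\pm h_1,\dots,\pm h_d\}$, and $y=\langle e_1,x\rangle$. The zero predictor has error $1$, and Theorem 3.2 applies with $B=1$.

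**Theorem 3.3.** *There is a universal $c_0>0$ with the following property. Run $\mathrm{Dropout}_k$ on any $n\ge1$ examples of the Hadamard problem, with any $\tau$ and with step sizes $\gamma_t\le1/d$ that may depend on the past. Let $\mathcal E$ be the event that $\mathrm{err}((1-q)w)<1/2$ for some convex combination $w$ of $w_0,\dots,w_T$.*

- *(a) If $n\le c_0d\min\{1,\kappa,\kappa/(K\sqrt q)\}$, then $\mathbb P(\mathcal E)\le2Te^{-c_0d}$.*
- *(b) If $K=1$ and $n\le c_0qd$, then $\mathbb P(\mathcal E)\le2Te^{-c_0d}$.*
- *(c) If $n\le c_0d$, then $\mathbb P(\mathcal E)\le2Te^{-c_0Kq}$.*

These theorems are proved in Appendices B and C. Substituting $\kappa=k/d$ in Theorem 3.2 and Theorem 3.3(a) gives a tight dependence on $k$.

**Corollary 3.1.** *On the Hadamard problem, fix $b=1$, $\gamma=1/d$, $\tau=d^{-1/2}$, $q=1/(8d^2)$ and $T=8d^4$. For every $1\le k\le d$,*
$$\mathbb E\,\mathrm{err}(\hat w)\lesssim\sqrt{\frac{k+\log d}{n}}+\frac1d.$$
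*If $n\le c_0k$, then $\mathrm{err}(\hat w)\ge1/2$ with probability at least $1-16d^4e^{-c_0d}$.*

**Interpretation.** Corollary 3.1 exhibits two trends that Wei et al. reported. Averaging masks hurts generalization, and the harm disappears on large datasets. Here the transition occurs at $n\asymp k$.

The theorems also determine the role of $q$. For $K=1$ and $B=1$, choosing $\kappa=8q$ gives error $O(\sqrt{(qd+\log d)/n}+q)$. By part (b), no threshold succeeds with fewer than $c_0qd$ examples in subexponential time. By part (c), no threshold succeeds with fewer than $c_0d$ examples once $k\gg q^{-1}\log T$. Any finite $k$ can be compensated by lowering both $q$ and $\tau$, but $k=\infty$ cannot.

A small $q$ can also arise from an ordinary dropout rate. Suppose each feature is present in $\log_2(8d)$ copies, each copy is dropped with probability $1/2$, and the copies are pooled by keeping the one of largest magnitude. The training iterates are then exactly those of the linear model with $q=1/(8d)$.

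### 3.2 Second-Moment Surrogates Cannot Replace Dropout

Wei et al. replace dropout by a regularizer and an update noise:
$$R_{\rm approx}=\sum_l\big\langle J_l^\top H_{\rm out}J_l,\ \mathrm{diag}(z_l\odot z_l)\big\rangle,\qquad \xi_{\rm approx}=\nabla_W\sum_lJ_{{\rm loss},l}(\eta_l\odot z_l).$$
Here $z_l$ is layer $l$, and we allow $z_0=x$. The matrices $J_l$ and $J_{{\rm loss},l}$ are the Jacobians of the output and the loss with respect to $z_l$. The matrix $H_{\rm out}$ is the Hessian of the loss in the output. The vectors $\eta_l$ have i.i.d. centered entries. We take these entries to be Gaussian, which leaves the covariance of the noise unchanged.

**Proposition 3.2.** *Consider a network that sees $x$ only through $W_1x$, with $W_1$ initialized to zero or to i.i.d. centered Gaussians, independently of the other weights. Train it by SGD with any batch size, step sizes, clipping, momentum and weight decay, using one of the following:*

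1. *$\mathrm{Dropout}_\infty$ on the inputs, if the network is linear and the loss is squared;*
2. *any multiples of $R_{\rm approx}$ and Gaussian $\xi_{\rm approx}$;*
3. *Gaussian dropout, with any number of masks.*

*On the Hadamard problem, the expected absolute test error is at least $1-n/d$.*

The proof is in Appendix D. On sign inputs, each of these methods coincides with a rotation-invariant learner, so the argument of Warmuth et al. (2021) applies. Bernoulli masks single out the coordinate axes, but their first two moments do not.

## 4 Characterizing the Implicit Regularizer

We now identify the regularizer behind these separations. Section 4.1 treats general networks, and Section 4.2 solves the linear case.

### 4.1 Networks of Any Depth

Assume that $\ell_i(W,m)$ is smooth in $W$ and nonnegative. Masks may act on any number of layers. Write $\ell_i(W)=\ell_i(W,\mathbf 1)$ and $L=\frac1n\sum_i\ell_i$.

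Let $\Gamma$ be a smooth embedded manifold on which $L=0$ and on which the kernel of $\nabla^2L$ equals the tangent space. For the squared loss, such a manifold exists near any interpolating point where the output gradients on the $n$ examples are linearly independent. Let $P_W$ be the orthogonal projection onto the tangent space at $W$. Consider the equation
$$\dot W=-P_WU(W),\qquad U(W)=\frac1n\sum_{i}\sum_j\mathrm{clip}_{K\tau}\big(\nabla_W\ell_i(W,\mathbf 1-e_j)\big),\tag{4.1}$$
where $j$ runs over the droppable units.

**Theorem 4.1.** *Let $\overline W:[0,s_0]\to\Gamma$ solve (4.1), and run $\mathrm{Dropout}_k$ from $\overline W(0)$. There are $C,\epsilon_0>0$, independent of $\gamma$ and $q$, such that for all $0<\gamma,q,\epsilon\le\epsilon_0$,*
$$\mathbb P\Big(\max_{t\le s_0/(\gamma q)}\|W_t-\overline W(\gamma qt)\|>\epsilon\Big)\le\frac{C\sqrt{\gamma+q}}\epsilon.$$

The proof is in Appendix E.

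**Interpretation.** Take a scalar network $F$ with squared loss. Let $\Delta_{ij}=F(x_i,\mathbf 1-e_j)-F(x_i,\mathbf 1)$ be the effect of removing unit $j$ on example $i$. Since $F(x_i,\mathbf 1)=y_i$ throughout $\Gamma$, equation (4.1) becomes
$$\dot W=-P_W\frac1n\sum_{i,j}H'_{\kappa_{ij}}(\Delta_{ij})\nabla_W\Delta_{ij},\qquad \kappa_{ij}=\frac{bk\tau}{\|\nabla_WF(x_i,\mathbf 1-e_j)\|}.\tag{4.2}$$
For large $k$, nothing is clipped and (4.2) descends $\sum_{i,j}\Delta_{ij}^2$. Linearizing $\Delta_{ij}$ in the dropped activation turns this sum into $R_{\rm approx}$, summed over the examples. For small $k$, the squares become Huber functions, with knees evaluated at the current weights.

A sum of squares rewards spreading a computation over many units. Beyond the knee, this reward vanishes. The difference between the two flows persists as the step size tends to zero.

### 4.2 Linear Models

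**Corollary 4.1.** *For the linear model with $XX^\top$ invertible, every solution of (4.1) converges to a minimizer of*
$$\mathcal H(w)=\sum_jH_{\kappa'}(w_j)\quad\text{subject to}\quad Xw=\mathbf y.$$
*Every such minimizer has the form $\alpha+X^+(\mathbf y-X\alpha)$, where*
$$\alpha\in\arg\min_{\alpha'}\ \tfrac12\|X^+(\mathbf y-X\alpha')\|^2+\kappa'\|\alpha'\|_1.\tag{4.3}$$

**Interpretation.** When $XX^\top=dI$, problem (4.3) is the Lasso
$$\min_\alpha\ \frac1{2n}\|\mathbf y-X\alpha\|^2+\lambda\|\alpha\|_1,\qquad \lambda=\frac{\kappa'd}n\propto\frac kn.$$
Dropout thus puts the signal into a sparse component and spreads the label noise over a small dense component. Increasing $k$ raises the price of the sparse component. Once $\kappa'>\|X^+\mathbf y\|_\infty$, that component vanishes and only the minimum-norm interpolant remains.

## 5 Related Work

The explicit effect of dropout has been studied for linear models (Wager et al., 2013; Helmbold and Long, 2015) and for shallow networks (Mianjy et al., 2018; Arora et al., 2021). LeJeune et al. (2021) obtain sparsity-inducing penalties by adapting the dropout probabilities to the weights. Our dropout probability is constant.

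On the implicit side, Zhang and Xu (2024) derive a correction to the objective that is proportional to the step size. Clara et al. (2024) and Li et al. (2024) analyze the fluctuations of unclipped dropout in linear regression, a setting in which the noise does not move the mean iterate. Chizat et al. (2025) describe the infinite-width limits of dropout. To our knowledge, no earlier result gives a sample complexity separation between $\mathrm{Dropout}_1$ and $\mathrm{Dropout}_\infty$ that survives all hyperparameter choices, or a tight dependence on $k$.

Theorem 4.1 uses the idea of tracking a projection onto the manifold of minimizers (Katzenberger, 1991; Li et al., 2022). Shalova et al. (2024) derived the corresponding limit for dropout without clipping. The new feature here is the clipped vector field and its dependence on $k$.

Clipping is known to Huberize the loss of a generalized linear model (Menon et al., 2020; Song et al., 2021), and we use this fact in Appendix A. The sparse-plus-dense penalty in Corollary 4.1 is the lava penalty of Chernozhukov et al. (2017), and (4.3) is the preconditioned Lasso of Jia and Rohe (2015). Muthukumar et al. (2020) designed a two-step interpolator that fits a sparse estimate and then interpolates its residuals. We show that dropout finds such an interpolator by itself. The last step of our proof of Theorem 3.1 follows the standard Lasso analysis (Bickel et al., 2009).

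Rotation-invariant algorithms learn sparse targets slowly (Ng, 2004; Warmuth and Vishwanathan, 2005; Warmuth et al., 2021). A known remedy is to give each coordinate its own quadratic parameterization. The sparse recovery results for label noise also rely on that parameterization (HaoChen et al., 2021; Li et al., 2022). Our model is an ordinary linear predictor, and its expected objective is rotation invariant.

## 6 Conclusion

Under gradient clipping, the implicit effect of dropout can change ridge regression into a minimax optimal sparse estimator. Averaging masks removes this benefit at a cost that is linear in the number of masks. The same mechanism turns the squares in the explicit regularizer into Huber functions for smooth networks of any depth.

Our results show that the expected objective and Gaussian noise surrogates are not sufficient descriptions of dropout in general. They do not show that this mechanism causes the perplexity gaps measured by Wei et al., whose surrogate performed well at $q=0.4$. Equation (4.1) suggests a direct test, since it depends on $k$ and $\tau$ only through their product. Generalization guarantees for this flow with trained nonlinear layers remain open.

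## A Proof of Theorem 3.1

Dividing the labels and $\tau$ by a positive number divides every iterate by that number. We may therefore assume $\lambda=1$, so that $\kappa'=n/d\le1$. By enlarging $C$, we may also assume $n\ge16$. Define
$$\xi=X^+(\mathbf y-Xv),\qquad \mu(w)=\|Xw-\mathbf y\|_1,\qquad \pi(w)=w-X^+(Xw-\mathbf y).$$
We use one lemma about the sample and one about the algorithm.

**Lemma A.1.** *With probability at least $1-C/d$, the following hold:*

1. *$\frac d2I\preceq XX^\top\preceq2dI$;*
2. *$\|\xi\|_\infty\le\kappa'/2$ and $\|\xi\|^2\lesssim\sigma^2n/d$;*
3. *$\|u\|/\sqrt3\le\|Xu\|/\sqrt n+\|u\|_1/(16\sqrt s)$ for all $u\in\mathbb R^d$.*

On this event, $\pi$ is the projection onto the interpolants. Let $w^\dagger$ minimize $\mathcal H(w)=\sum_jH_{\kappa'}(w_j)$ among them.

**Lemma A.2.** *Fix a sample as in Lemma A.1. With probability at least $1-\delta$ over the algorithm,*
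$$\mathcal H(\pi(\bar w))\le\mathcal H(w^\dagger)+46\kappa',\qquad \|\bar w-\pi(\bar w)\|\le23.$$

*Proof of Theorem 3.1.* By (2.1), we can write $\pi(\bar w)=\alpha+\beta$ with $\mathcal H(\pi(\bar w))=\kappa'\|\alpha\|_1+\frac12\|\beta\|^2$. Put $\Delta=\alpha-v$ and $\Pi^\perp=I-\Pi$. Interpolation gives $\Pi\beta=\xi-\Pi\Delta$, so
$$\|\beta\|^2=\|\Pi^\perp\beta\|^2+\|\Pi\Delta\|^2-2\langle\xi,\Delta\rangle+\|\xi\|^2.$$
The vector $v+\xi$ also interpolates, so $\mathcal H(w^\dagger)\le\kappa'\|v\|_1+\frac12\|\xi\|^2$. Substitute these into Lemma A.2 and divide by $\kappa'$:
$$\frac d{2n}\big(\|\Pi^\perp\beta\|^2+\|\Pi\Delta\|^2\big)\le\frac{\langle\xi,\Delta\rangle}{\kappa'}+\|v\|_1-\|\alpha\|_1+46.$$
The first term on the right is at most $\|\Delta\|_1/2$. Sparsity of $v$ gives $\|v\|_1-\|\alpha\|_1\le2\sqrt s\|\Delta\|-\|\Delta\|_1$. Hence
$$\frac d{2n}\big(\|\Pi^\perp\beta\|^2+\|\Pi\Delta\|^2\big)+\frac12\|\Delta\|_1\le J:=2\sqrt s\|\Delta\|+46.$$
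In particular, $\|X\Delta\|^2/n\le(2d/n)\|\Pi\Delta\|^2\le4J$ and $\|\Delta\|_1\le2J$. Part 3 of Lemma A.1 yields
$$\|\Delta\|/\sqrt3\le2\sqrt J+\|\Delta\|/4+6.$$
It follows that $\|\Delta\|\lesssim\sqrt s$, and then $\|\Pi^\perp\beta\|^2\le2J\lesssim s$.

Finally, $\pi(\bar w)-v=\Pi^\perp\Delta+\Pi^\perp\beta+\xi$ and $q\|v\|\le1$. Thus $\|\hat w-v\|\le\|\bar w-v\|+1\lesssim\sqrt s+\|\xi\|$, which proves the theorem. ∎

### A.1 Proof of Lemma A.1

The singular values of an $n\times d$ random sign matrix with $n\le d$ lie within $C'\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-c't^2}$, for universal $C',c'>0$ (Vershynin, 2012, Theorem 5.39). Taking $t=\sqrt d/10$ proves part 1.

Given such an $X$, each $\xi_j$ is a centered Gaussian with variance $\sigma^2\|(XX^\top)^{-1}Xe_j\|^2\le4\sigma^2n/d^2$. Since $64\sigma^2\log d\le n$, we have $\mathbb P(|\xi_j|>n/(2d))\le2d^{-2}$. Also, $\|\xi\|^2\le2\|\mathbf y-Xv\|^2/d\lesssim\sigma^2n/d$ with probability at least $1-e^{-n}$. A union bound proves part 2.

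For part 3, let
$$Z=\sup_{\|u\|_1\le1}\Big(\mathbb E|\langle u,x\rangle|-\frac1n\|Xu\|_1\Big).$$
Claim F.1 and the bounded differences inequality give $Z\lesssim\sqrt{\log d/n}$ with probability at least $1-1/d$. For large $C$, this implies $Z\le1/(16\sqrt s)$. Now use Khintchine's inequality $\mathbb E|\langle u,x\rangle|\ge\|u\|/\sqrt3$ and the bound $\|Xu\|_1/n\le\|Xu\|/\sqrt n$. ∎

### A.2 Proof of Lemma A.2

For $m\ne0$, the clipped gradient is the gradient of the convex function
$$\varphi_{i,m}(w)=H_{\tau/\|m\|}\big(\langle w,m\odot x_i\rangle-y_i\big).$$
Set $\varphi_{i,0}=0$ and $\Phi=\mathbb E_{i,m}\varphi_{i,m}$. Every Huber function satisfies $(H')^2\le2H$, so $\|\nabla\varphi_{i,m}\|^2\le2d\,\varphi_{i,m}$. By convexity,
$$\|w_{t+1}-w^\dagger\|^2\le\|w_t-w^\dagger\|^2-2\gamma(1-\gamma d)\varphi_{i,m}(w_t)+2\gamma\varphi_{i,m}(w^\dagger).$$
Summing over $t$ and applying Jensen's inequality gives
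$$(1-\gamma d)\,\mathbb E\Phi(\bar w)\le\Phi(w^\dagger)+\frac{\|w^\dagger\|^2}{2\gamma T}.\tag{A.1}$$
Let $p_1=q(1-q)^{d-1}\in[q/2,q]$ be the probability that a given coordinate is the only one dropped.

**Upper bound at $w^\dagger$.** We have
$$\kappa'\|w^\dagger\|_1-d\kappa'^2/2\le\mathcal H(w^\dagger)\le\kappa'\|v+\xi\|_1.$$
Since $\|\xi\|_1\le n/2$, this gives $\|w^\dagger\|_1\le\Theta$ and $\mathcal H(w^\dagger)\le\kappa'\Theta$.

The mask with no zero contributes nothing to $\Phi(w^\dagger)$, and masks with one zero contribute $p_1\mathcal H(w^\dagger)$. For any other nonzero mask,
$$\varphi_{i,m}(w^\dagger)\le\frac\tau{\|m\|}\sum_j|w_j^\dagger|\sum_{l\ne j}1[m_j=m_l=0].$$
By Claim F.2, $\mathbb E\big[\|m\|^{-1}1[m\ne0]\mid m_j=m_l=0\big]\le2/\sqrt{d-1}$. These masks therefore contribute at most $2\kappa'\Theta dq^2=2q\kappa'\delta$.

The last term of (A.1) is at most $\Theta q^2/2\le q\kappa'\delta/2$. Since $\gamma d=\delta/\Theta\le1/2$, we obtain
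$$\mathbb E\Phi(\bar w)\le p_1\mathcal H(w^\dagger)+7q\kappa'\delta.\tag{A.2}$$

**Lower bound at any $w$.** Write $\mu=\mu(w)$ and keep only masks with at most one zero. The mask with no zero has probability at least $1/2$. Convexity of $H_\kappa$ and the $\kappa'$-Lipschitz property of $H_{\kappa'}$ give
$$\Phi(w)\ge\tfrac12H_\kappa(\mu/n)+p_1\big(\mathcal H(w)-\mu\big).$$
Since $\|w-\pi(w)\|\le\sqrt{2/d}\,\mu$ and $\mathcal H$ is $\kappa'\sqrt d$-Lipschitz, we have $\mathcal H(w)\ge\mathcal H(\pi(w))-2\mu$.

Next, $H_\kappa(z)\ge\theta z-\theta^2/2$ for $0\le\theta\le\kappa$. We may take $\theta=8nq$, because $\kappa\ge n/(2d)$ and $qd\le1/16$. Using $n^2q\le\kappa'\delta$, we find
$$\Phi(w)\ge p_1\mathcal H(\pi(w))+q\mu-16q\kappa'\delta.$$
Together with (A.2), this gives
$$\mathbb E\Big[\tfrac12\big(\mathcal H(\pi(\bar w))-\mathcal H(w^\dagger)\big)+\mu(\bar w)\Big]\le23\kappa'\delta.$$
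Both terms are nonnegative, so Markov's inequality proves the lemma. ∎

## B Proof of Theorem 3.2

We first set up notation for one step, which is also used in Appendix C. Condition on the current iterate $w$ and on the minibatch. Let $(x_a,y_a)$ be the example in pair $a$, and define
$$r_a=\langle w,m_a\odot x_a\rangle-y_a,\qquad S=\sum_a|r_a|,\qquad S_a=S-|r_a|,\qquad M=\max\{1,\|g\|/\tau\}.$$
The $r_a$ are independent, $g=\frac1K\sum_ar_a\,m_a\odot x_a$, and the next iterate is $w^+=w-\gamma g/M$. Since $\|g\|\le\sqrt d\,S/K$, we have $M\le\max\{1,S/\kappa\}$ and $\|g\|^2\le\frac dK\sum_ar_a^2$.

For a reference vector $w^\circ$, let $\rho_a=\langle w^\circ,m_a\odot x_a\rangle-y_a$. Then $\langle g,w-w^\circ\rangle=\frac1K\sum_ar_a(r_a-\rho_a)$. Expanding the square and using $\gamma d\le1\le M$ gives
$$\|w^+-w^\circ\|^2-\|w-w^\circ\|^2\le\gamma D,\qquad D:=\frac1{KM}\sum_a(2r_a\rho_a-r_a^2).\tag{B.1}$$

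By scaling, assume $B=1$, so that $q\le\kappa/(8K^2)$. Define a measure of progress $Q$ and a norm $N$ by
$$Q=\frac{\sum_ar_a^2}{\max\{1,S/\kappa\}},\qquad N(w)=\min_{\alpha+\beta=w}\Big(\|\alpha\|_1+\frac{\|\beta\|}{\sqrt\kappa}\Big).$$
If $S>\kappa$, then $Q\ge\kappa S/K$ by Cauchy–Schwarz. In all cases,
$$S\le\kappa+KQ/\kappa.\tag{B.2}$$

**Lemma B.1.** $\ \mathbb E\|w^+-v\|^2\le\|w-v\|^2+10\gamma q\kappa-\frac\gamma{2K}\mathbb EQ$.

**Lemma B.2.** $\ N(w)\le1+384\,\mathbb EQ/(Kq\kappa)$.

*Proof of Theorem 3.2.* Fix the sample. Summing Lemma B.1 over the steps gives
$$\frac1T\sum_{t<T}\mathbb EQ_t\le20Kq\kappa+\frac{2K}{\gamma T}\le22Kq\kappa.$$
By Lemma B.2 and convexity, $\mathbb EN(\hat w-v)\le\mathbb EN(\bar w)+1\lesssim1$.

We also have $|(1-q)\langle w,x_a\rangle-y_a|\le\mathbb E|r_a|$, and each $i_a$ is uniform on $[n]$. By (B.2) and convexity, the expected mean absolute training error of $\hat w$ is at most $\kappa/K+22Kq\le4\kappa/K$.

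The test error exceeds the training error by at most $N(\hat w-v)Z$, where
$$Z=\sup_{N(u)\le1}\Big(\mathbb E|\langle u,x\rangle|-\frac1n\|Xu\|_1\Big)\ge0$$
depends only on the sample. The bounds above hold for every sample, so $\mathbb E\,\mathrm{err}(\hat w)\lesssim\kappa/K+\mathbb EZ$. Finally, $\langle u,z\rangle\le N(u)(\|z\|_\infty+\sqrt\kappa\|z\|)$. Claim F.1 therefore gives $\mathbb EZ\lesssim\sqrt{\log d/n}+\sqrt{\kappa d/n}$. ∎

### B.1 Proof of Lemma B.1

Take $w^\circ=v$, so that $|\rho_a|\le\sum_j|v_j|1[m_{aj}=0]$. The triangle inequality gives
$$|r_a|\,\|m_a\|\le K\|g\|+\sqrt d\,S_a\le\sqrt d\,(\kappa M+S_a).$$
Thus, for $m_a\ne0$,
$$\frac{|r_a\rho_a|}M\le\frac{\sqrt d\,|\rho_a|}{\|m_a\|}\,(\kappa+S_a).$$
The two factors on the right are independent. Conditioning on $m_{aj}=0$ and applying Claim F.2 shows that the first has expectation at most $2q$ on the event $m_a\ne0$.

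If $m_a=0$, then $|r_a\rho_a|=y_a^2\le1$. This has probability $q^d\le q\kappa$. By (B.2),
$$\mathbb E\frac{|r_a\rho_a|}M\le2q(\kappa+\mathbb ES)+q\kappa\le5q\kappa+\frac{2qK}\kappa\mathbb EQ.$$
Since $\sum_ar_a^2/M\ge Q$, we obtain
$$K\,\mathbb ED\le10Kq\kappa+\Big(\frac{4K^2q}\kappa-1\Big)\mathbb EQ\le10Kq\kappa-\tfrac12\mathbb EQ.$$
Now apply (B.1). ∎

### B.2 Proof of Lemma B.2

Multiplying $w$ and all labels by $c\ge1$ multiplies $Q$ by at least $c$. It therefore suffices to prove $\mathbb EQ\ge Kq\kappa/384$ when $N(w)=1$, for arbitrary labels.

If $\mathbb ES\ge2\kappa$, then (B.2) gives $\mathbb EQ\ge\kappa^2/K\ge8Kq\kappa$. Suppose instead that $\mathbb ES<2\kappa$, and let $h(z)=z\psi_\kappa(z)=\min\{z^2,\kappa|z|\}$. We have
$$\max\{1,S/\kappa\}\le\max\{1,|r_a|/\kappa\}\,(1+S_a/\kappa).$$
By independence and Jensen's inequality,
$$\mathbb EQ\ge\sum_a\frac{\mathbb Eh(r_a)}{1+\mathbb ES_a/\kappa}\ge\frac13\sum_a\mathbb Eh(r_a).\tag{B.3}$$

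Let $Y$ be the difference of two independent copies of $r_a$. Since $h(z-z')\le4h(z)+4h(z')$, we have $\mathbb Eh(Y)\le8\,\mathbb Eh(r_a)$. In distribution, $Y=\sum_j|w_j|\epsilon_j$, where the $\epsilon_j\in\{0,\pm1\}$ are independent and each nonzero value has probability $q(1-q)$. Put $Y_j=Y-|w_j|\epsilon_j$. Then
$$\mathbb Eh(Y)=q(1-q)\sum_j|w_j|\,\mathbb E\big[\psi_\kappa(Y_j+|w_j|)-\psi_\kappa(Y_j-|w_j|)\big].$$
The bracket is nonnegative, and it is at least $\min\{|w_j|,\kappa\}$ when $|Y_j|\le\kappa$. By symmetry of $\epsilon_j$,
$$\mathbb P(|Y_j|>\kappa)\le2\,\mathbb P(|Y|>\kappa)\le2\,\mathbb Eh(Y)/\kappa^2.$$
Hence either $\mathbb Eh(Y)\ge\kappa^2/4$, or $\mathbb Eh(Y)\ge\frac q4\sum_jh(w_j)$.

Write $\sum_jh(w_j)=\theta\kappa$. Splitting the coordinates of $w$ according to whether $|w_j|>\kappa$ gives $1=N(w)\le\theta+\sqrt\theta$. So $\theta\ge1/4$. In both cases, $\mathbb Eh(Y)\ge q\kappa/16$, and (B.3) completes the proof. ∎

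## C Proof of Theorem 3.3

Let $\mathcal I$ be the set of indices $l$ for which $h_l$ or $-h_l$ occurs in the sample. Take
$$w^\circ=\frac1{(1-q)d}\sum_{l\in\mathcal I}\langle e_1,h_l\rangle h_l,\qquad \nu=\|w^\circ\|^2\le\frac{4n}d.$$
In every case $n\le c_0d$. By taking $c_0$ small, we may assume $\nu\le1/400$ and that $d$ is larger than any fixed constant.

Since $(1-q)Xw^\circ=\mathbf y$, we have $\rho_a=\sqrt\nu\,\zeta_a$, where the $\zeta_a$ are independent variables of the form in Claim F.3. Put
$$A=\frac1K\sum_a\rho_a^2,\qquad R=\frac1K\sum_ar_a^2,\qquad V_t=\|w_t-w^\circ\|^2.$$
When $K=1$ and $m_1=0$, the iterate does not move, and we redefine $D=0$. Inequality (B.1) remains valid. We always have $D\le A$, so Claim F.3 gives $\mathbb Ee^D\le2$ for small $c_0$.

**Lemma C.1.** *Suppose $1/16\le\|w-w^\circ\|^2\le1/9$. In cases (a) and (b), $\mathbb Ee^D\le1$. In case (c), $\mathbb P(D>0)\le2e^{-c_0Kq}$.*

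*Proof of Theorem 3.3.* Let $\theta$ be the first time that $V_t>1/9$. If $\theta>T$, every convex combination $w$ of the iterates has norm at most $1/3+1/20<1/2$. Since $\mathbb Exx^\top=I$, it then satisfies $\mathrm{err}((1-q)w)\ge1-\|w\|>1/2$. It remains to bound $\mathbb P(\theta\le T)$.

In cases (a) and (b), inequality (B.1) and Jensen's inequality show that the conditional expectation of $e^{d(V_{t+1}-V_t)}$ is at most $(\mathbb Ee^D)^{\gamma_td}$. Before time $\theta$, the expected increment of $e^{dV_t}$ is thus at most $e^{d/16}$ when $V_t<1/16$, and at most $0$ otherwise. As $V_0=\nu$,
$$e^{d/9}\,\mathbb P(\theta\le T)\le\mathbb Ee^{dV_{T\wedge\theta}}\le(T+1)e^{d/16}.$$

In case (c), one step raises $V_t$ by at most $\gamma_tA\le\nu$, because $|\zeta_a|\le\sqrt d$. The step that first crosses $1/9$ must therefore start in $[1/16,1/9]$ and have $D>0$. A union bound finishes the proof. ∎

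### C.1 Proof of Lemma C.1

The hypothesis implies $1/5\le\|w\|\le1$. Let $\mu_a=\mathbb Er_a$ and $\varsigma^2=\mathbb ER$. Then $|\mu_a|\le\sqrt K\varsigma$, and
$$\mathbb Er_a^2=\mu_a^2+q(1-q)\|w\|^2\ge q/50,\qquad \mathbb E|r_a|^p\lesssim|\mu_a|^p+q\quad(p=3,4).\tag{C.1}$$
The second bound uses Claim F.3. In particular, $q\le50\varsigma^2$. Separating diagonal from off-diagonal terms and using $\mathbb ES\le K\varsigma$, we obtain
$$\mathbb E[RS]\le K\varsigma^3+\frac1K\sum_a\mathbb E|r_a|^3\lesssim\varsigma^2(1+K\varsigma),$$
$$\mathbb ER^2\le\varsigma^4+\frac1{K^2}\sum_a\mathbb Er_a^4\lesssim\varsigma^2(1+\varsigma^2).$$
Let $\widetilde M=1+S/\kappa\ge M$ and $G=R/(2\widetilde M+R)$. By Cauchy–Schwarz,
$$\mathbb EG\ge\frac{\varsigma^4}{\mathbb E[R(2\widetilde M+R)]}\gtrsim\frac{\varsigma^2}{1+\varsigma^2+(1+K\varsigma)/\kappa}\gtrsim q\min\Big\{1,\kappa,\frac\kappa{K\sqrt q}\Big\}.\tag{C.2}$$

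Define
$$D_+=\frac1M\max\Big\{0,\ \frac2K\sum_ar_a\rho_a-\frac R2\Big\}\le2A.$$
Except on the event where $D$ was redefined, $D\le D_+-R/(2\widetilde M)$. The inequality $e^{u-z}\le e^u-z/(1+z)$ for $u,z\ge0$ then gives
$$e^D\le e^{D_+}-G.\tag{C.3}$$
On the exceptional event we have $K=1$ and $R=S=1$, so $G\le\min\{1,\kappa\}$. That event has probability $q^d\le2^{1-d}q$. For large $d$, it contributes less than half of the lower bound in (C.2). Writing $\mathbb E'$ for the expectation restricted to its complement, we conclude that
$$\mathbb Ee^D\le1+\mathbb E'\big[e^{D_+}-1\big]-c_1q\min\Big\{1,\kappa,\frac\kappa{K\sqrt q}\Big\}\tag{C.4}$$
for a universal $c_1>0$.

**Case (a).** By convexity and Claim F.3,
$$\mathbb E[e^{D_+}-1]\le\frac1K\sum_a\mathbb E\big[e^{2\nu\zeta_a^2}-1\big]\lesssim q\nu.$$
For small $c_0$, the right side of (C.4) is at most $1$.

**Case (b).** If $\kappa\ge1$, case (a) applies. Otherwise the minimum in (C.4) equals $\kappa$. For $m_1\ne0$, we have $|r_1|/M\le\kappa\sqrt d/\|m_1\|$, so
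$$e^{D_+}-1\le D_+e^{D_+}\le2\kappa\frac{\sqrt d}{\|m_1\|}\,|\rho_1|e^{2\rho_1^2}.$$
Also, $\rho_1^2e^{4\rho_1^2}\le\nu\zeta_1^2e^{\zeta_1^2/2}\le\nu(e^{\zeta_1^2}-1)$. Cauchy–Schwarz and Claims F.2 and F.3 give $\mathbb E'[e^{D_+}-1]\lesssim\kappa\sqrt{q\nu}$. Since $\nu\le4c_0q$, the right side of (C.4) is again at most $1$ for small $c_0$.

**Case (c).** By Cauchy–Schwarz, $D>0$ implies $R<4A$. By (C.1), there is a universal $c_2>0$ with
$$\mathbb E\min\{r_a^2,1\}\ge\mathbb E\frac{r_a^2}{1+r_a^2}\ge\frac{(\mathbb Er_a^2)^2}{\mathbb Er_a^2+\mathbb Er_a^4}\ge c_2q.$$
The Chernoff bound gives $\mathbb P(R\le c_2q/2)\le e^{-c_2Kq/8}$. With $C_1$ from Claim F.3, Markov's inequality gives
$$\mathbb P(4A\ge c_2q/2)\le\exp\Big(C_1Kq-\frac{c_2Kq}{8\nu}\Big)\le e^{-Kq}$$
for small $c_0$. Adding the two probabilities proves the lemma. ∎

## D Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* The gradient of (2.2) is a linear combination of $x_i$ and $w$, and clipping only rescales the minibatch gradient. In case 1, every iterate therefore lies in the row space of $X$.

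In case 2, the update is affine in $w_t$, with random coefficients that are independent of $w_t$ given the sample. By (2.2) and induction, the conditional mean of every iterate lies in the row space.

In both cases, Jensen's inequality gives $\mathbb E\|\hat w-v\|^2\ge\mathbb E\|(I-\Pi)v\|^2$. The matrix $\mathbb E\Pi$ commutes with all signed permutations, so it is a multiple of the identity. Its trace is at most $n$, which proves the bound. ∎

*Proof of Proposition 3.2.* Every training input satisfies $x\odot x=\mathbf 1$. This lets us rewrite the input-layer terms as follows.

- In case 1, the loss is (2.2), with $w$ the end-to-end weight vector.
- In case 2, the input term of $R_{\rm approx}$ is $\mathrm{tr}(J_0^\top H_{\rm out}J_0)$.
- In cases 2 and 3, the perturbation $\eta_0\odot x$ has the law of an isotropic Gaussian vector that does not depend on $x$.

Use these expressions to define the learner on arbitrary inputs in $\mathbb R^d$. Let $O$ be orthogonal. Apply $O$ to the inputs and to their Gaussian perturbations, and replace $W_1$ by $W_1O^\top$. All hidden layers and all the objectives above are unchanged.

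This change of weights is a linear isometry. It therefore commutes with taking gradients, clipping, momentum and weight decay. It also preserves the law of the initialization. Hence rotating the training inputs and the test input together leaves the law of the prediction unchanged.

We finish by the argument of Warmuth et al. (2021). Suppose neither $h_l$ nor $-h_l$ is in the sample. The reflection that sends $h_l$ to $-h_l$ fixes every training input, so the predictions at these two points have the same law. Their labels are $1$ and $-1$ in some order, so their average expected absolute error is at least $1$. At least $d-n$ indices $l$ have this property. ∎

## E Proofs for Section 4

*Proof of Theorem 4.1.* In this proof, constants may depend on the losses, $K$, $\tau$ and the curve $\overline W$, but not on $\gamma$, $q$ or $\epsilon$.

Choose a small compact neighborhood of the curve on which the nearest-point projection $\pi$ onto $\Gamma$ is smooth. By the assumption on $\nabla^2L$, we may choose it so that
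$$\|W-\pi(W)\|^2\asymp L(W)\asymp\|\nabla L(W)\|^2,\qquad \|\nabla\ell_i(W)\|\le C\sqrt{L(W)}\le\tau.$$
Each $\nabla\ell_i$ vanishes on $\Gamma$, so $P_W\nabla^2\ell_i(W)=0$ there. Also, $\mathrm D\pi(W)=P_W$ on $\Gamma$. A Taylor expansion around $\pi(W)$ gives
$$\|\mathrm D\pi(W)\nabla L(W)\|\le CL(W).\tag{E.1}$$

Let $T=\lfloor s_0/(\gamma q)\rfloor$. Let $\theta$ be the first $t\le T$ with $\|W_t-\overline W(\gamma qt)\|>\epsilon$, or $T$ if there is none. For small $\epsilon_0$, all update segments up to time $\theta$ lie in the chosen neighborhood.

**One step.** Fix $t<\theta$, and write $L_t=L(W_t)$ and $\hat g=\mathrm{clip}_\tau(g)$. There are three possibilities.

- With probability $p_0=1-O(q)$, no mask has a zero. Then nothing is clipped, and $\hat g$ has mean $\nabla L(W_t)$ and norm $O(\sqrt{L_t})$.
- For each $(a,j)$, with probability $q+O(q^2)$, the only zero is entry $j$ of mask $a$. Since clipping is 1-Lipschitz,
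$$\hat g=\frac1K\mathrm{clip}_{K\tau}\big(\nabla\ell_{i_a}(\pi(W_t),\mathbf 1-e_j)\big)+O(\sqrt{L_t}).$$
- With probability $O(q^2)$, there are at least two zeros, and $\hat g=O(1)$.

Conditionally on the past, we therefore have
$$\mathbb E\hat g=p_0\nabla L(W_t)+qU(\pi(W_t))+O(q\sqrt{L_t}+q^2),\qquad \mathbb E\|\hat g\|^2=O(L_t+q).\tag{E.2}$$

**Distance to $\Gamma$.** Taylor's theorem and (E.2) give, for small $\gamma$ and $q$,
$$\mathbb EL_{t+1}\le L_t-c\gamma L_t+C\gamma q\sqrt{L_t}+C\gamma^2(L_t+q)\le(1-c'\gamma)L_t+C\gamma q(q+\gamma).$$
Sum up to time $\theta$, using $L_0=0$ and $T\gamma q\le s_0$:
$$\mathbb EL_\theta+\gamma\,\mathbb E\sum_{t<\theta}L_t\le C(q+\gamma).\tag{E.3}$$

**Motion along $\Gamma$.** By (E.1), (E.2) and $q\sqrt{L_t}\le L_t+q^2$,
$$\pi(W_{t+1})-\pi(W_t)=-\gamma qP_{\pi(W_t)}U(\pi(W_t))+E_t+Z_t.$$
Here $\|E_t\|\le C\gamma(L_t+q^2+q\gamma)$, and $Z_t$ is a martingale difference with conditional second moment at most $C\gamma^2(L_t+q)$. By (E.3) and Doob's inequality,
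$$\mathbb E\max_{t\le\theta}\Big\|\sum_{t'<t}(E_{t'}+Z_{t'})\Big\|\le C(q+\sqrt\gamma).$$
The vector field in (4.1) is Lipschitz on compact subsets of $\Gamma$. The sequence $\overline W(\gamma qt)$ satisfies the same recursion with error $O(\gamma^2q^2)$ per step. The discrete Grönwall inequality gives
$$\mathbb E\|\pi(W_\theta)-\overline W(\gamma q\theta)\|\le C(q+\sqrt\gamma).$$
By (E.3), we also have $\mathbb E\|W_\theta-\pi(W_\theta)\|\le C\sqrt{q+\gamma}$. The event in the theorem implies $\|W_\theta-\overline W(\gamma q\theta)\|>\epsilon$, so Markov's inequality completes the proof. ∎

*Proof of Corollary 4.1.* Here $\Gamma=\{w:Xw=\mathbf y\}$, $\Delta_{ij}=-w_jx_{ij}$ and $\kappa_{ij}=\kappa'$. Thus (4.2) is the gradient flow of $\mathcal H$ restricted to an affine space. This function is convex and coercive, with Lipschitz gradient, so the flow converges to a minimizer.

By (2.1), minimizing $\mathcal H$ on $\Gamma$ is equivalent to minimizing $\kappa'\|\alpha\|_1+\frac12\|\beta\|^2$ subject to $X(\alpha+\beta)=\mathbf y$. For fixed $\alpha$, the unique optimal $\beta$ is $X^+(\mathbf y-X\alpha)$. This gives (4.3). ∎

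## F Useful Probabilistic Facts

**Claim F.1.** *Let $x_1,\dots,x_n\in\{\pm1\}^d$ be i.i.d., and let $z=\frac1n\sum_i\epsilon_ix_i$ with independent uniform signs $\epsilon_i$. For every bounded $\mathcal U\subset\mathbb R^d$,*
$$\mathbb E\sup_{u\in\mathcal U}\Big(\mathbb E|\langle u,x\rangle|-\frac1n\|Xu\|_1\Big)\le2\,\mathbb E\sup_{u\in\mathcal U}\langle u,z\rangle.$$
*Moreover, $\mathbb E\|z\|_\infty\le\sqrt{2\log(2d)/n}$ and $\mathbb E\|z\|\le\sqrt{d/n}$.*

*Proof.* The first bound is symmetrization followed by the contraction inequality for the 1-Lipschitz function $|\cdot|$ (Ledoux and Talagrand, 1991). The second is the maximal inequality for sub-Gaussian variables. The third follows from $\mathbb E\|z\|^2=d/n$. ∎

**Claim F.2.** *If $Y\sim\mathrm{Bin}(l,1-q)$ and $q\le1/2$, then $\mathbb E\big[Y^{-1}1[Y\ge1]\big]\le4/(l+1)$.*

*Proof.* For $Y\ge1$, we have $1/Y\le2/(Y+1)$. Also,
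$$\mathbb E\frac1{Y+1}=\frac{1-q^{l+1}}{(l+1)(1-q)}\le\frac2{l+1}.\qquad ∎$$

**Claim F.3.** *Let $\zeta=\langle u,m-\mathbb Em\rangle$ with $\|u\|\le1$. There is a universal $C_1$ such that $\mathbb Ee^{\theta\zeta^2}\le1+C_1\theta q$ for all $\theta\in[0,1]$. In particular, $\mathbb E|\zeta|^p\lesssim q$ for $p=2,3,4$.*

*Proof.* For $t\in\mathbb R$, let $\phi_j=\mathbb Ee^{tu_j(m_j-\mathbb Em_j)}\ge1$. Taylor's theorem gives $\phi_j-1\le\frac q2t^2u_j^2e^{|t|}$, and Hoeffding's lemma gives $\phi_j\le e^{t^2u_j^2/8}$. Hence
$$\mathbb Ee^{t\zeta}-1\le\sum_j(\phi_j-1)\prod_l\phi_l\le\frac q2t^2e^{|t|+t^2/8}.$$
Average over $t\sim\mathcal N(0,2)$. The left side becomes $\mathbb Ee^{\zeta^2}-1$, and the right side becomes $C_1q$ for a finite universal $C_1$. Convexity gives $e^{\theta\zeta^2}-1\le\theta(e^{\zeta^2}-1)$. The moment bounds follow from $|z|^p\lesssim e^{z^2}-1$. ∎
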